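# Tight Limits on Ex Post Pareto Efficiency in Online Fair Division with Additive Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indivisible items arrive over time, and each must be given at once to one of $n$ agents with additive utilities. We determine what Pareto efficiency ex post forces when the number of items is unknown and future utilities can be any non-negative numbers. First, an allocation can be kept efficient forever iff it is fractionally efficient. Any other allocation with integer utilities up to $U\ge2$ can be driven to inefficiency by $\log_2(n\log_2U)+O(1)$ further items, and this is tight up to the additive constant. Second, efficiency ex post and envy-freeness ex ante together imply strategy-proofness. They hold iff, on each instance, the mechanism acts as a serial dictatorship with a min-wise independent random order. We identify exactly the sets of utility values, containing zero, for which this is true. We also give upper and lower bounds for what remains when the number of items is known, or when efficiency may fail with some probability.

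## 1 Introduction

Many resources must be handed out before we know what else will become available. A food bank cannot hold perishable donations until the end of the year, and a computing centre cannot store an idle hour. A modest goal in such settings is Pareto efficiency ex post: the recipients should never find that some exchange would benefit one of them and harm nobody. Offline, this goal leaves a designer much freedom. Online, an allocation must be efficient today and must also leave an efficient way to allocate whatever arrives tomorrow.

Aleksandrov and Walsh [2] studied this setting axiomatically. They proposed the PARETO LIKE mechanism to generate all Pareto efficient allocations. They also stated that ONLINE RANDOM PRIORITY is the only mechanism that is strategy-proof, Pareto efficient ex post and envy-free ex ante, and that many others appear once strategy-proofness is dropped. We ask how far these results can be taken. The answer strengthens them in some respects and corrects them in others. Unless we say otherwise, the number of items is unknown and future utilities are arbitrary non-negative reals.

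We first show that PARETO LIKE can get stuck, because an efficient allocation may have no efficient extension. This leads us to the *lifetime* of an allocation, the number of further items for which efficiency can be guaranteed. The lifetime is infinite iff the allocation is fractionally efficient. With integer utilities up to $U\ge2$, the largest finite lifetime is $\log_2(n\log_2U)$, up to an additive constant.

We next show that strategy-proofness follows from efficiency ex post and envy-freeness ex ante, and even from efficiency ex post and sublinear envy ex ante. These properties give every agent the same lottery over bundles as ONLINE RANDOM PRIORITY. In particular, on *every* instance with positive utilities, one agent receives everything. The joint distribution of the bundles is unique iff $n\le3$.

Finally, we test the assumptions. The characterization holds on a set of utility values containing zero iff its positive part lacks a maximum or a minimum. If the number of items is known, an item's probabilities can deviate from uniform, but for fixed integer utilities up to that item, the deviation is at most doubly exponentially small in the number of items to come. This rate is attained. If efficiency may fail with probability $\delta\le1/2$, then on instances with positive utilities one agent still receives everything with probability at least $1-2\delta$. This is tight as well.

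## 2 Related Work

The LIKE mechanism comes from the food bank model of Aleksandrov et al. [1]. Our closest predecessor is [2], whose statements we cite by their numbers in the arXiv version.

Benadè et al. [3] showed that envy can be kept sublinear in the number of items. Zeng and Psomas [12] proved that no algorithm with sublinear expected maximum envy is $(1/n+\varepsilon)$-Pareto efficient ex ante. Pareto efficiency also conflicts with envy-freeness up to one item at every round, even with a known sequence [7] or some forms of recourse [9]. These results exhibit instances on which some goal fails. Efficiency ex post and envy-freeness ex ante are compatible, and we describe how mechanisms with both properties behave on every instance.

Prakash HV et al. [10] study fair and efficient completions of a partial allocation when the remaining items are given. In our setting an adversary chooses those items one at a time. We use standard characterizations of fractional efficiency, in the form given by Sandomirskiy and Segal-Halevi [11]. Our lower bound on lifetimes repeatedly halves a gap between two scales, an idea familiar from Ehrenfeucht–Fraïssé games on linear orders.

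Min-wise independence is due to Broder et al. [4]. Broder and Mitzenmacher [5] showed that certain sampling schemes for set similarity always come from such orders. The last step of our characterization, which turns a choice function into an order, is in the same spirit. The properties of min-wise independent orders that we use afterwards are known [4,5]. Example 2 uses Fishburn's example of two distributions over orders with the same choice probabilities [8].

## 3 The Online Model

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents. An *item* $o$ has a utility $u_i(o)\ge0$ for each agent $i$, and utilities of bundles are additive. Agent $i$ *likes* $o$ if $u_i(o)>0$, and $S(o)$ is the set of agents who like $o$. Items that nobody likes are discarded and ignored. An *instance* is a finite sequence of items. An *allocation* gives each item to one agent, who then *holds* it. Logarithms are to base 2.

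A *mechanism* allocates each item irrevocably on arrival. It may randomize, but it uses only the items seen so far and its own history. Hence appending items to an instance does not change the distribution of the allocation of the earlier items. A mechanism *returns* an allocation if it produces it with positive probability. We write $\bar u_{ik}$ for the expected utility of agent $i$ for the bundle of agent $k$.

**Definition 1 (PE).** An allocation is *Pareto efficient (PE)* if no allocation is at least as good for all agents and better for one. It is *fractionally Pareto efficient (fPE)* if this remains true when the competing allocation may split items. A mechanism is *Pareto efficient ex post (PEP)* if it returns only PE allocations.

**Definition 2 (EF).** The *envy ex ante* on an instance is $\max_{i,k}(\bar u_{ik}-\bar u_{ii})$. A mechanism is *envy-free ex ante (EFA)* if this is zero on every instance. It has *vanishing envy ex ante* if, for every instance $I$ and item $g$, the envy ex ante on $I$ followed by $T$ copies of $g$ is $o(T)$.

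**Definition 3 (SP).** A mechanism is *strategy-proof (SP)* if no agent can raise their expected utility by misreporting, even with knowledge of the whole instance, when the others are sincere.

We use two facts. The first is immediate from additivity.

**Fact 1.** In a PE allocation, every item is held by an agent who likes it, and the restriction to any subset of the items is PE.

**Fact 2** ([11, Lemmas 2.1 and 2.3]). Suppose every item is held by an agent who likes it. The following are equivalent.

1. The allocation is fPE.
2. There are weights $\lambda_i>0$ such that each item $o$ is held by a maximizer of $\lambda_iu_i(o)$.
3. There is no *profitable cycle*. Such a cycle consists of distinct agents $i_1,\dots,i_\ell$ and items $g_t$ held by $i_t$ with $\prod_tu_{i_{t+1}}(g_t)>\prod_tu_{i_t}(g_t)$, where indices are taken modulo $\ell$.

## 4 Five Mechanisms

The first four mechanisms below appear in [1,2].

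- ONLINE SERIAL DICTATOR with order $\sigma$ gives item $o$ to the first member of $S(o)$ in $\sigma$.
- ONLINE RANDOM PRIORITY does the same with one uniformly random order, drawn at the start.
- LIKE gives each item $o$ independently to a uniformly random member of $S(o)$.
- PARETO LIKE chooses uniformly among the agents who can take the new item while leaving the allocation PE.
- FRACTIONAL PARETO LIKE does the same with fPE in place of PE.

Serial dictatorships produce fPE allocations. To see this, apply Fact 2 with weights that decrease fast enough along $\sigma$.

A mechanism has *uniform probabilities* if it always gives $o$ to each member of $S(o)$ with probability $1/|S(o)|$. Both LIKE and ONLINE RANDOM PRIORITY do so. Such a mechanism is EFA, since nobody is more likely than $i$ to get an item that $i$ likes. It is also SP, since a misreport either leaves the probability of a liked item unchanged or lowers it to zero.

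Theorem 6 of [2] shows that PARETO LIKE can reach every PE allocation. However, it cannot always continue from one.

**Example 1.** We add a third item to Example 3 of [2].

| | $o_1$ | $o_2$ | $o_3$ |
|---|---|---|---|
| agent 1 | 1 | 4 | 2 |
| agent 2 | 2 | 3 | 1 |

With probability $1/4$, PARETO LIKE gives $o_1$ to agent 1 and $o_2$ to agent 2. If $o_3$ then goes to agent 1, the utilities are $(3,3)$, and exchanging bundles gives $(4,3)$. If it goes to agent 2, the utilities are $(1,4)$, and exchanging $o_1$ with $o_3$ gives $(2,5)$. So no agent can take $o_3$. ∎

## 5 Pareto Efficiency

We now ask how long such a dead end can be postponed.

**Definition 4 (Lifetime).** An allocation *survives $0$ items* if it is PE. It *survives $r+1$ items* if it is PE and every possible next item can be allocated so that the result survives $r$ items. Its *lifetime* is the supremum of the numbers of items that it survives, or $-1$ if it is not PE.

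The future items here may have any non-negative real utilities. By induction on $r$, every allocation returned by a PEP mechanism has infinite lifetime.

We begin with a conflict between two agents $a$ and $b$. The *size* of an item $o$ is $u_a(o)+u_b(o)$, and its *bias* is $u_a(o)$ divided by its size.

**Lemma 1.** *Suppose $a$ holds an item, $b$ holds an item of strictly larger bias, and both sizes are integers in $[1,M]$, where $M\ge2$. Then the allocation does not survive $\lceil\log\log M\rceil+3$ items.*

*Proof.* We consider only these two items and the new ones. Each new item is liked only by $a$ and $b$, so one of them must receive it. We choose its bias strictly between the largest bias held by $a$ and the smallest bias held by $b$. Thus all biases held by $a$ stay below all biases held by $b$.

Suppose that a non-empty set of items of $a$ has the same total size as a set of items of $b$. Exchanging these sets makes both agents strictly better off. It is therefore enough to force two such sets.

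Send two items of size 1. If they go to different agents, we are done. Otherwise let $A\in\{a,b\}$ hold both, let $B$ be the other agent, and let $p$ be the size of the original item of $B$. If $p=1$, we are done. Otherwise put $L=\lfloor\log p\rfloor$ and $s_t=\lfloor p/2^t\rfloor$ for $0\le t\le L$.

Now $B$ holds an item of size $s_0$ and $A$ holds an item of size $s_L=1$. We perform a binary search. Given $t<t'$ such that $B$ holds size $s_t$ and $A$ holds size $s_{t'}$, send an item of size $s_{\lfloor(t+t')/2\rfloor}$, and update $t$ or $t'$ according to who receives it. After at most $\lceil\log L\rceil$ items, we have $t'=t+1$.

Finally, send one more item of size $s_{t+1}$. If $B$ receives it, both agents hold an item of this size. If $A$ receives it, then $A$ holds two items of size $s_{t+1}$ and, separately, the second unit item. As $s_t\in\{2s_{t+1},2s_{t+1}+1\}$, some of these have total size $s_t$. We have used at most $\lceil\log L\rceil+3$ items. ∎

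One more item turns a profitable cycle of any length into such a conflict. For an integer $U\ge2$, write
$$\Lambda=\log(n\log U).$$

**Theorem 1.** *An allocation that is not fPE has finite lifetime. If its items have integer utilities of at most $U$, its lifetime is at most $\lceil\Lambda\rceil+4$.*

*Proof.* We may assume that the allocation is PE. By Facts 1 and 2, it has a profitable cycle. Put $a_t=u_{i_t}(g_t)$ and $b_t=u_{i_{t+1}}(g_t)$. These numbers are all positive.

Suppose first that they are integers of at most $U$. With indices modulo $\ell$ and empty products equal to 1, define
$$v_t=\sum_{r=0}^{\ell-1}\ \prod_{h=0}^{r-1}a_{t+h}\prod_{h=r+1}^{\ell-1}b_{t+h}.$$
Each $v_t$ is an integer in $[1,nU^{n-1}]$. The sums telescope to give
$$b_tv_t-a_tv_{t+1}=\prod_hb_h-\prod_ha_h>0. \tag{1}$$

Send an item worth $v_t$ to each $i_t$ and nothing to the other agents. It must go to $i_{t+1}$ for some $t$. Take $a=i_t$ and $b=i_{t+1}$. By (1), the new item has larger bias than $g_t$. Both sizes are integers of at most $2nU^{n-1}\le U^{2n}$, and $\log\log U^{2n}=\Lambda+1$. By Lemma 1, a further $\lceil\Lambda\rceil+4$ items force inefficiency. So the original allocation does not survive $\lceil\Lambda\rceil+5$ items.

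For real utilities, round each $a_t$ up and each $b_t$ down to positive rationals, keeping the cycle profitable. Clear denominators by a common rescaling and use the same strategy. The final exchange moves at most one old item, namely $g_t$ from $i_t$ to $i_{t+1}$. It is therefore also an improvement for the true utilities. ∎

This tells us exactly which allocations an efficient mechanism can use.

**Corollary 1.** *An allocation is returned by some PEP mechanism iff it is fPE. FRACTIONAL PARETO LIKE never gets stuck and returns exactly these allocations.*

*Proof.* Theorem 1 gives necessity. By Fact 2, an fPE allocation stays fPE if the next item goes to a maximizer of $\lambda_iu_i(o)$, so the mechanism never gets stuck. The same weights show that every prefix of an fPE allocation is fPE. Hence each such allocation has positive probability. ∎

Thus we can test in polynomial time whether some PEP mechanism returns a given allocation [11, Lemma 2.2], although testing PE itself is coNP-complete [6].

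We next show that Theorem 1 is tight. We need a rule that postpones the dead end for two agents. Write an item as $(x,y)$, where $x$ is the utility of agent 1 and $y$ that of agent 2.

**Lemma 2.** *Consider an allocation to two agents, numbers $X,B>0$ and an integer $r\ge0$ such that:*

1. *every item of agent 2 has $y\ge x$, and the $x$-values of these items sum to $X$;*
2. *every item of agent 1 with $y>x$ has $x\ge B$;*
3. *$4B/X>4^{2^r}$.*

*Then the next $r$ items can be allocated online so that the allocation remains PE and agent 1 values the bundle of agent 2 at less than $B$.*

*Proof.* Conditions 1 and 2 imply PE whenever $X<B$. Indeed, a Pareto improvement raises the sum of the two utilities. By condition 1, it must move an item with $y>x$ from agent 1 to agent 2. Agent 1 then loses at least $B$ and gains at most $X$, a contradiction.

Let $\rho=4B/X$, so that $X<B$ iff $\rho>4$. We treat a new item as follows.

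- If $y\le x$, give it to agent 1. Then $\rho$ is unchanged.
- If $y>x$ and $x\le\sqrt{XB}$, give it to agent 2. The new value of $X$ is at most $2\sqrt{XB}$, so the new value of $\rho$ is at least $\sqrt\rho$.
- Otherwise give it to agent 1 and lower $B$ to $\sqrt{XB}$. The new value of $\rho$ is $2\sqrt\rho$.

Conditions 1 and 2 are preserved, and $B$ never increases. After $t\le r$ items we have $\rho>4^{2^{r-t}}\ge4$, and hence $X<B$. ∎

With many agents, small utilities can simulate very large ones.

**Theorem 2.** *For all $n,U\ge2$ with $\Lambda\ge3$, some allocation with integer utilities of at most $U$ is not fPE and has lifetime at least $\lfloor\Lambda\rfloor-3$.*

*Proof.* Let $h=\lfloor n/2\rfloor$. Form two teams $P=\{P_0,\dots,P_{h-1}\}$ and $Q=\{Q_0,\dots,Q_{h-1}\}$, and give $P_t$ and $Q_t$ weight $U^t$. If $n$ is odd, the remaining agent joins $P$ with weight 1. Writing $w_i$ for the weights, define the team utilities
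$$x(o)=\max_{i\in P}w_iu_i(o),\qquad y(o)=\max_{i\in Q}w_iu_i(o).$$

Whenever a team receives an item, we give it to a member attaining the maximum. A Pareto improvement for the agents then weakly raises both weighted team totals, and strictly raises one. It is therefore also a Pareto improvement for the two teams under $(x,y)$. So it suffices to keep the allocation between the teams PE.

The initial items are as follows, where $0\le t\le h-2$.

| item | positive utilities | holder | $(x,y)$ |
|---|---|---|---|
| $s$ | $1$ for $P_0$, $1$ for $Q_0$ | $Q_0$ | $(1,1)$ |
| $e_t$ | $U$ for $P_t$, $1$ for $P_{t+1}$ | $P_t$ | $(U^{t+1},0)$ |
| $f_t$ | $U$ for $Q_t$, $1$ for $Q_{t+1}$ | $Q_{t+1}$ | $(0,U^{t+1})$ |
| $g$ | $U-1$ for $P_{h-1}$, $U$ for $Q_{h-1}$ | $P_{h-1}$ | $((U-1)U^{h-1},U^h)$ |

Let each agent pass their item to the next agent along the cycle $P_0,\dots,P_{h-1},Q_{h-1},\dots,Q_0$. The product of the utilities received, divided by the product of those given up, is $U/(U-1)>1$. Hence the allocation is not fPE.

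The teams satisfy conditions 1 and 2 of Lemma 2 with $X=1$ and $B=(U-1)U^{h-1}$. For $r=\lfloor\Lambda\rfloor-3$, we have $2^{r+1}\le(n/4)\log U\le h\log U$. Therefore $4^{2^r}\le U^h<4B/X$, and the allocation survives $r$ items. ∎

In summary, the difference between PE and fPE buys a mechanism at most $\Lambda+O(1)$ rounds, and sometimes that many.

## 6 Envy-Freeness and Strategy-Proofness

We now add fairness. To show exactly what the argument needs, we restrict utilities and bids to a *domain* $V\subseteq\mathbb R_{\ge0}$ that contains $0$ and some positive number. All properties are then required only on instances over $V$. We call $V$ *open-ended* if $V\setminus\{0\}$ has no maximum or has no minimum. Examples are $\mathbb R_{\ge0}$, the non-negative integers, $[0,1]$ and $\{0\}\cup(1,1+\varepsilon)$.

A random order of $N$ is *min-wise independent* if, for every non-empty $S\subseteq N$, each member of $S$ comes first among $S$ with probability $1/|S|$ [4]. We call a mechanism *min-wise* if, on each instance, its distribution of allocations is that of ONLINE SERIAL DICTATOR with some min-wise independent order. The distribution of this order may depend on the instance.

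Our tool is an item that must follow an earlier one. Let $G$ be a finite non-empty set of items that are all liked by exactly the agents in $S$, where $|S|\ge2$, and let $k\in S$. A *tilt of $G$ towards $k$* is an item $g$ with $S(g)=S$ such that, for each $o\in G$ and $i\in S\setminus\{k\}$,
$$u_k(g)\ge u_k(o)\quad\text{and}\quad u_i(g)\le u_i(o),$$
with at least one of the two inequalities strict.

**Lemma 3.** *Tilts exist in every open-ended domain. In a PE allocation that includes $G$ and a tilt $g$ of $G$ towards $k$, if $k$ holds an item of $G$, then $k$ holds $g$.*

*Proof.* Give $k$ their largest utility in $G$, and each other member of $S$ their smallest. If the domain has no maximum, raise the former. Otherwise lower all the latter, keeping them positive. This gives a tilt.

If $k$ holds $o\in G$ and some $i\in S\setminus\{k\}$ holds $g$, exchanging the two items is a Pareto improvement. ∎

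**Theorem 3.** *On an open-ended domain, the following are equivalent for a mechanism.*

- *(a) It is PEP and has vanishing envy ex ante.*
- *(b) It is PEP and EFA.*
- *(c) It is PEP, EFA and SP.*
- *(d) It is min-wise.*

*Proof.* A min-wise mechanism is PEP and has uniform probabilities, so (d) implies (c). Clearly (c) implies (b), and (b) implies (a). We derive (d) from (a) in three steps.

*Step 1: the probabilities are uniform.* Take an item $o$ of an instance $I$, and put $S=S(o)$ and $s=|S|$. The case $s=1$ follows from Fact 1, so let $s\ge2$. Suppose $k\in S$ receives $o$ with probability $p$.

Append $T$ copies of a tilt $g$ of $\{o\}$ towards $k$, and let $c_i$ be the expected number of copies that agent $i$ receives. By Lemma 3, $c_k\ge pT$. Hence
$$\sum_{i\in S\setminus\{k\}}(c_k-c_i)=sc_k-T\ge(sp-1)T.$$
Let $\mu=\min_{i\in S}u_i(g)>0$, and let $C$ be the largest utility of an agent for all of $I$. If $p>1/s$, some agent envies $k$ ex ante by at least $\mu(sp-1)T/(s-1)-C$. This contradicts vanishing envy. So every member of $S$ receives $o$ with probability at most $1/s$. These probabilities sum to 1, so they all equal $1/s$.

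*Step 2: items liked by the same agents go to the same agent.* Let $S(o)=S(o')=S$ with $|S|\ge2$, and let $k\in S$. Append a tilt $g$ of $\{o,o'\}$ towards $k$. By Lemma 3, the events "$k$ holds $o$" and "$k$ holds $o'$" are both contained in the event "$k$ holds $g$". By Step 1, all three have probability $1/|S|$. So they coincide with probability 1. Appending $g$ did not change the joint distribution of the holders of $o$ and $o'$, and $k$ was arbitrary. This proves the claim.

*Step 3: the holders come from an order.* Fix $0<\alpha<\beta$ in $V$. For each $S$ with $|S|\ge2$ and each $k\in S$, append to $I$ an item $e_{S,k}$. It is worth $\alpha$ to $k$, $\beta$ to the other members of $S$, and nothing to the rest.

Consider an allocation returned on this longer instance. By Step 2, one agent $c(S)\in S$ holds all items liked by exactly $S$. Write $i\to k$ if $c(\{i,k\})=i$. This defines a tournament on $N$.

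Suppose it has a directed cycle. Along each arc $i\to k$ of the cycle, move $e_{\{i,k\},i}$ from $i$ to $k$. Every agent on the cycle loses $\alpha$ and gains $\beta$, contradicting PE. So the tournament is a linear order $\sigma$.

Suppose next that $c(S)=k$, but $i\to k$ for some $i\in S$. Exchanging $e_{S,k}$ and $e_{\{i,k\},i}$ benefits both agents, again contradicting PE. So $c(S)$ is the first member of $S$ in $\sigma$.

Thus all items, including those of $I$, are allocated by serial dictatorship with the random order $\sigma$. Step 1, applied to the items $e_{S,k}$, shows that $\sigma$ is min-wise independent. ∎

The discussion before Corollary 2 of [2] asserts that there are PEP and EFA mechanisms that are not SP. By Theorem 3, there are none with unrestricted utilities. The construction in [2] changes ONLINE RANDOM PRIORITY on a single two-item instance, which requires knowing that no third item will arrive. We return to such knowledge in Section 7.

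**Corollary 2.** *On an open-ended domain, every PEP and EFA mechanism has the following properties.*

1. *Each agent's bundle has the same distribution as under ONLINE RANDOM PRIORITY.*
2. *If $n\le3$, the whole allocation has the same distribution as under ONLINE RANDOM PRIORITY.*
3. *If all utilities in an instance are positive, one agent receives all items.*
4. *On some instance with $n-1$ items, it returns $2^{n-1}$ different allocations, although offline a lottery over two allocations is PEP and EFA.*

*Proof.* Let $R_i$ be the set of agents before $i$ in a min-wise independent order. For $T\subseteq N\setminus\{i\}$, we have $\Pr[R_i\subseteq T]=1/(n-|T|)$. By Möbius inversion, these values determine the distribution of $R_i$. So it is the same as for a uniform order.

Agent $i$ receives the items that $i$ likes and no member of $R_i$ likes. This gives part 1. For $n=3$, the order is $(a,b,c)$ iff $R_b=\{a\}$, and the case $n=2$ is immediate. This gives part 2. Part 3 holds for every serial dictatorship.

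For part 4, let item $j$ be liked only by agents $j$ and $n$, for each $j<n$. All $2^{n-1}$ values of $R_n$ have positive probability, and they give different allocations. Offline, a fair coin can put agent $n$ first or last. ∎

Part 2 cannot be extended to more agents. Hence the uniqueness stated in Corollary 2 of [2] holds exactly for $n\le3$.

**Example 2.** For $n=4$, start from the uniform distribution over orders. Move the probability of $1243$ to $1234$, and that of $2134$ to $2143$. No $R_i$ changes its distribution, so the order remains min-wise independent. For $n>4$, do the same with $5,\dots,n$ appended to these four orders. The resulting mechanism is SP, PEP and EFA. On the instance with one item for each pair of agents, liked by just that pair, the allocation reveals the order. So the mechanism differs from ONLINE RANDOM PRIORITY.

The difference can be almost total. Min-wise independence consists of $n2^{n-1}$ linear equations, so a basic feasible solution uses at most that many orders [4]. On the same instance, its total variation distance from ONLINE RANDOM PRIORITY is at least $1-n2^{n-1}/n!$. ∎

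The assumption on the domain cannot be weakened either.

**Theorem 4.** *Suppose $V\setminus\{0\}$ has a minimum $\alpha$ and a maximum $\beta$. For every $n\ge2$, some PEP and EFA mechanism on $V$ does not have uniform probabilities, and so is not min-wise. If $\alpha<\beta$, it is not SP.*

*Proof.* Run ONLINE RANDOM PRIORITY with one exception. If $o_1=(\beta,0,\dots,0)$, $o_2=(\alpha,\beta,0,\dots,0)$ and the order begins with $1,2$, then give $o_2$ to agent 2. The order begins in this way with probability $\varepsilon=1/(n(n-1))\le1/2$.

Give the agent in position $t$ the weight $(\alpha/\beta)^t$. The first agent who likes an item always maximizes weighted utility. In the exceptional case, agents 1 and 2 tie for $o_2$. By Fact 2, the mechanism is PEP.

The exception helps agent 2, and agents $3,\dots,n$ do not value $o_2$. It lowers each difference $\bar u_{11}-\bar u_{1k}$, for $k\ne1$, by at most $2\varepsilon\alpha\le\beta$. Without the exception, each such difference is at least $\beta$ because of $o_1$. So the mechanism is EFA.

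On the instance $(o_1,o_2)$, agent 1 receives $o_2$ with probability $1/2-\varepsilon$. If $\alpha<\beta$, bidding $\beta$ for it raises this probability to $1/2$. ∎

In summary, efficiency ex post and envy-freeness ex ante force a min-wise mechanism precisely on the open-ended domains.

## 7 Two Relaxations

We return to the domain $\mathbb R_{\ge0}$. Suppose first that the number of items is announced. An *$m$-item mechanism* is online, but needs to satisfy its properties only on instances with exactly $m$ items. We can no longer append many tilts, and the lemmas on lifetimes take their place.

**Theorem 5.**

*(a) Consider a PEP and EFA $m$-item mechanism. Suppose $o_1,\dots,o_j$ have integer utilities of at most $U$, and $r=m-j\ge4$. Then each agent who likes $o_j$ receives it with probability at least*
$$\frac1{|S(o_j)|}-3jU^2\cdot2^{-2^{r-4}}.$$

*(b) For $n=2$ and every $r\ge0$, there is a PEP and EFA $(r+2)$-item mechanism that is not SP. When $o_1=(1,0)$ and $o_2=(1,1)$, it gives $o_2$ to agent 1 with probability $\frac12-2^{-2^{r+1}}$.*

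*Proof.* (a) Let $S=S(o_j)$, and suppose $i\in S$ receives $o_j$ with probability $p$. Put $M=2^{2^{r-4}}$ and $H=M/(2U+1)$. We may assume $|S|\ge2$ and $M\ge2U$, as the bound is otherwise trivial. Let item $o_{j+1}$ be worth $H$ to $i$, $2UH$ to the other members of $S$, and nothing to the rest.

Suppose that, with positive probability, $i$ holds $o_{j+1}$ while some $k\in S\setminus\{i\}$ holds $o_j$. Take $a=k$ and $b=i$ in Lemma 1. Item $o_j$ has integer size at most $M$ and bias at most $U/(U+1)$. Item $o_{j+1}$ has size $M$ and the larger bias $2U/(2U+1)$. So the allocation does not survive the remaining $r-1$ items, contradicting PEP. Hence $i$ receives $o_{j+1}$ with probability at most $p$.

Complete the instance with items that $i$ does not like. Since $o_{j+1}$ goes to a member of $S$, EFA gives
$$jU+pH\ \ge\ \bar u_{ii}\ \ge\ \frac1{|S|}\sum_{k\in S}\bar u_{ik}\ \ge\ \frac H{|S|}.$$
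The bound follows, because $jU/H\le3jU^2/M$.

(b) Let $\varepsilon=4^{-2^r}$. Run ONLINE RANDOM PRIORITY with one exception. If the first two items are as stated and agent 1 has priority, then with conditional probability $2\varepsilon$ give $o_2$ to agent 2. In that event, allocate the remaining items by Lemma 2 with $X=1$ and $B=1/(2\varepsilon)$. Its three conditions hold, so the mechanism is PEP.

The exception has probability $\varepsilon$. When it occurs, agent 2 still receives every item that only they like, and also receives some other items. So agent 2 has no envy ex ante. Agent 1 values those other items at less than $B$ in total. Hence $\bar u_{11}-\bar u_{12}$ falls by less than $2\varepsilon B=1$. Without the exception, it is at least 1 because of $o_1$. So the mechanism is EFA.

Finally, suppose agent 1 likes no item after $o_2$. Bidding 2 for $o_2$ avoids the exception and gains $\varepsilon$. So the mechanism is not SP. ∎

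The two items in part (b) are those of Example 2 in [2]. With $r$ items to come, the largest possible advantage for agent 2 on $o_2$ is therefore $2^{-\Theta(2^r)}$.

Our second relaxation keeps the number of items unknown but allows efficiency to fail. A mechanism is *$\delta$-PEP* if, on every instance, its allocation is PE with probability at least $1-\delta$.

**Theorem 6.** *Let $0\le\delta\le1/2$. On every instance with only positive utilities, a $\delta$-PEP and EFA mechanism gives all items to one agent with probability at least $1-2\delta$. For every $n\ge2$, some $\delta$-PEP, EFA and SP mechanism attains this bound on such an instance.*

*Proof.* For each agent $k$, append a tilt $g_k$ of the original items towards $k$. All utilities are positive, so EFA forces every item to go to each agent with probability $1/n$ [2, Theorem 4]. Indeed, if this holds for all earlier items, then unequal probabilities for the next item create envy.

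Let $E$ be the event that the final allocation is PE, and let $Z\ge1$ be the number of agents holding an original item. By Lemma 3, on $E$ every such agent $k$ holds $g_k$. Therefore
$$\Pr[E]+\Pr[E\text{ and }Z\ge2]\le\mathbb E[Z\mathbf 1_E]\le\sum_k\Pr[k\text{ holds }g_k]=1.$$
It follows that $\Pr[Z\ge2]\le2(1-\Pr[E])\le2\delta$.

For tightness, draw a uniform order and call its first two agents the *leaders*. Independently, choose a *plain*, *high* or *low* mode with probabilities $1-2\delta$, $\delta$ and $\delta$. In the high mode, an item liked by both leaders goes to the one who bids more, with ties broken by index. In the low mode, it goes to the other leader. In all other cases, use serial dictatorship.

Given the unordered pair of leaders, an item that both like goes to each with probability $1/2$, as under ONLINE RANDOM PRIORITY. So the mechanism has uniform probabilities and is EFA and SP. The plain mode is PE. So is the high mode, by Fact 2 with equal weights for the leaders and rapidly decreasing weights after them. Hence the mechanism is $\delta$-PEP.

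Now take $n$ items, where $o_k$ is worth 2 to agent $k$ and 1 to everybody else. If the leaders are $a$ and $b$, then $o_a$ and $o_b$ go to different agents in both the high and the low mode. So one agent receives everything with probability exactly $1-2\delta$. ∎

In summary, for fixed earlier utilities, knowing the number of items allows appreciable bias only in the last rounds. A small chance of inefficiency buys only an equally small chance, up to a factor of two, of sharing items that everybody likes.

## 8 Conclusions

Table 1 pairs each restriction that we proved with the construction showing how far it extends.

**Table 1.** Summary of results.

| assumption | what is forced | limit |
|---|---|---|
| not fPE, integer utilities up to $U$ | lifetime at most $\lceil\Lambda\rceil+4$ (Thm. 1) | at least $\lfloor\Lambda\rfloor-3$ is possible (Thm. 2) |
| PEP and vanishing envy ex ante, open-ended domain | EFA, SP and min-wise (Thm. 3) | min-wise fails on every other domain (Thm. 4) |
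| the same, with $n\le3$ | ONLINE RANDOM PRIORITY (Cor. 2) | fails for every $n\ge4$ (Ex. 2) |
| PEP and EFA, fixed integer prefix, $r$ items known to remain | deviation from uniform at most $2^{-\Omega(2^r)}$ (Thm. 5a) | $2^{-2^{r+1}}$ occurs for $n=2$ (Thm. 5b) |
| $\delta$-PEP and EFA, positive utilities | one agent takes all with probability at least $1-2\delta$ (Thm. 6) | attained for every $n$ (Thm. 6) |

Two questions remain open. The first is to characterize the PEP and EFA mechanisms on finite domains, where Theorem 4 shows that others exist. The second is to find the largest finite lifetime when future items must also have integer utilities of at most $U$.
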